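\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Neither the Easiest nor the Hardest Objective: Minimax Pareto Regret When Objectives Change at Different Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether the Pareto regret of a multi-objective bandit follows its easiest or its hardest objective when the objectives change at different rates. There are $K$ arms, $T$ rounds, and $\gamma$ stationary segments, but one unknown objective has only $s\le\gamma$ segments. Existing methods guarantee a regret in the order of $\sqrt{K\gamma T}$, whereas knowing that objective would give $\sqrt{KsT}$. We prove that the minimax regret is
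\[
\sqrt{KsT}+\min\{\sqrt{\gamma T},\,\gamma^{1/4}\sqrt{KT}\}+\gamma
\]
up to logarithmic factors, for any fixed number of objectives $D\ge2$. This holds uniformly in $K\le T/s$ when $\gamma\le T^{2/3}$, and for every $\gamma\le T$ when $K$ is fixed. We also determine the price of not knowing $\gamma$. For $K\ge4$, a policy that remains minimax optimal in stationary environments must pay $\gamma^{1/3}$ in place of $\gamma^{1/4}$. One family of upper confidence bound (UCB) policies with change detection attains both rates, and the entire trade-off between them, for $\gamma\le T^{2/3}$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a multi-armed bandit (MAB) problem, an agent repeatedly pulls one of $K$ arms and observes only the reward of that arm. In the multi-objective version (MoMAB), the reward is a vector. The usual performance measure is then the Pareto regret \cite{drugan}, which accumulates the distances between the pulled arms and the Pareto front.

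An arm that is best in a single objective has zero distance to the front. Hence, an agent may hope to pay only for the easiest objective, even without knowing which one that is. In \cite{xu}, the authors bound the Pareto regret by the regret of any objective fixed in advance. In \cite{guan1}, the authors ask whether the easiest or the hardest objective governs the Pareto regret. For stationary rewards, with easiness measured by the gap between the two best arms, they attain the rate of the easiest one. In \cite{guan2}, they show that an unknown objective with a small cumulative loss does not help against an adversary. Both works compare the agent with a fixed Pareto front.

In a changing environment, the natural measure of difficulty is the number of changes, and it can differ widely between objectives. For a single objective with $\gamma$ stationary segments, the minimax regret is $\tilde\Theta(\sqrt{K\gamma T})$, even if $\gamma$ is unknown \cite{adswitch,master}. One can replace $\gamma$ by one plus the number of switches of the best arm \cite{suk,abbasi}, which is the same in the worst case. Applying these methods to a fixed objective yields a Pareto regret of $\tilde O(\sqrt{K\gamma T})$. In \cite{balef}, the authors restart a Pareto UCB policy whenever a change detector raises an alarm. Their bounds are gap-dependent, concern changes of a detectable size, and count the breakpoints of all objectives together.

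To our knowledge, the question of \cite{guan1} is unanswered for changing environments. We know of no worst-case guarantee better than $\tilde O(\sqrt{K\gamma T})$, even if one unknown objective never changes, and of no lower bound that excludes $\sqrt{KT}$ in that case.

We show that the true rate is neither of these. Our starting point is the pair of ideas behind \cite{balef}: one coordinate suffices to control a Pareto comparison, and the regret of a UCB policy with a change detector can be charged to its restarts. We use the restarts to \emph{select} the coordinate, by following one objective until it has shown too many changes. The difficulty is that changes too small to trigger a restart still cause regret. We therefore add a second detector, which accumulates the evidence of many small changes without locating any of them. We then prove matching lower bounds. No result assumes a minimum gap, change size, or segment length.

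Several of our tools have precedents. Random probes of many lengths appear in \cite{adswitch,master}, and \cite{master} tests rewards against an optimistic index. Quadratic statistics and the resulting fourth-root rates are classical in signal detection and honest confidence sets \cite{li,baraud,robins}. Trade-offs between stationary and non-stationary regret appear in \cite{garivier,zhang}. Two mirrored groups of arms are also used in the lower bound of \cite{guan2}.

\section{Monitored UCB Policy for MoMAB}
There are $K\ge2$ arms, $D\ge2$ objectives, and a known horizon $T\ge2$. In round $t$, the agent pulls an arm $I_t$ and observes $\vec r_{I_t}(t)\in[0,1]^D$. The vectors $\vec r_i(t)$ are independent over $i$ and $t$. Their distributions are fixed before the game, with means $\vec\mu_i(t)$. The coordinates of one vector may be dependent.

\begin{definition} (Pareto Regret \cite{drugan,balef})
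The Pareto gap of arm $i$ is the infimum of the amounts $\epsilon\ge0$ whose addition to every coordinate of its mean leaves it non-dominated. The gap and the cumulative regret are
\begin{equation}
\Delta_{i,t}=\max_{k}\min_{j}\big(\mu_k^j(t)-\mu_i^j(t)\big),\qquad R(T)=\E\sum_{t=1}^T\Delta_{I_t,t}.
\end{equation}
\end{definition}

\begin{definition} (Environment Class)
A round $t<T$ is a \emph{breakpoint} of objective $j$ if $\mu_i^j(t)\ne\mu_i^j(t+1)$ for some arm $i$. For integers $1\le s\le\gamma\le T$, the class $\cE(s,\gamma)$ contains the environments in which some objective has fewer than $s$ breakpoints, and fewer than $\gamma$ rounds are a breakpoint of at least one objective.
\end{definition}

Thus, $\cE(1,1)$ is the class of stationary environments. The total number of breakpoints is within a factor $D$ of that of the hardest objective. For every objective $j$, we have
\begin{equation}
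\Delta_{i,t}\le\max_k\mu_k^j(t)-\mu_i^j(t).
\label{eq:one}
\end{equation}
We write $x\lesssim y$, or $x=\tilde O(y)$, if $x\le c\,y\log^{c}(DKT)$ for an absolute constant $c$. Throughout,
\[
L=8\ln(DKT),\qquad M=\lceil\log_2T\rceil,\qquad w_n=\sqrt{L/n}.
\]

\subsection{Monitored UCB Policy}
We group the rounds into \emph{slots} of $M+1$ consecutive rounds, and play arbitrarily in the at most $M$ rounds left over. The positions within a slot are called \emph{lanes} and carry the labels $0,1,2,4,\dots,2^{M-1}$. For a power of two $n$, a \emph{block} of length $n$ is a set of slots $\{(k-1)n+1,\dots,kn\}$.

\textbf{Algorithm \ref{alg:run}} uses the rewards of one objective $j$ and works in \emph{epochs}. It keeps an interval $[\ell_i,u_i]$ for each arm. This interval equals $[0,1]$ at the start of an epoch and then only shrinks. The index of arm $i$, the largest index, and the \emph{greedy arm} are
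\[
U_i=u_i+(u_i-\ell_i),\qquad m=\max_iU_i,\qquad g\in\arg\max_iU_i .
\]
Lane $0$ always plays $g$. Lane $N\ge1$ occasionally runs a \emph{probe}, that is, it plays one arm throughout a block of length $N$. Arm $i$ is \emph{admissible} for $N$ if $m-u_i\le6w_N$.

The first detector raises an alarm when an interval becomes empty. The second detector uses the statistic
\begin{equation}
Q(x_1,\dots,x_n)=\min\{S^2,4L\}-\frac1n\sum_{k=1}^{n/2}(x_{2k-1}-x_{2k})^2,\qquad
S=\frac1{\sqrt n}\Big(\sum_{k\le n/2}x_k-\sum_{k>n/2}x_k\Big).
\label{eq:Q}
\end{equation}
Let $2\le n\le N$ be powers of two. A block of length $n$ is \emph{begun} in lane $N$ if that lane is probing in its first slot. It is \emph{completed} if the same probe is still running in its last slot. The counter $\nu_{N,n}$ is the number of begun blocks. The sum $V_{N,n}$ adds $Q$, evaluated on the probe's $n$ rewards, over the completed blocks. Neither quantity is reset by an alarm.

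\begin{algorithm}[t]
\caption{Monitored UCB for objective $j$ with budget $B$}
\label{alg:run}
\begin{algorithmic}[1]
\State Let $H$ be the largest power of two not exceeding $\max\{1,T/(DKB)\}$, and $p_N=\sqrt{N/H}$.
\State Set all $V_{N,n}$ and $\nu_{N,n}$ to $0$, and start an epoch.
\For{each remaining slot}
\For{each lane $1\le N\le H$ such that a block of length $N$ starts in this slot}
\State Draw an arm uniformly. If it is admissible for $N$, start probing it with probability $p_N$.
\EndFor
\State Each probing lane plays its arm. All other lanes play $g$.
\State Intersect the interval of $g$ with $[\bar x-w_k,\bar x+w_k]$, where $\bar x$ averages its $k$ lane-$0$ rewards of this epoch.
\State Do the same for the arm of each running probe, using the $k$ rewards of that probe so far.
\State Update all $V_{N,n}$ and $\nu_{N,n}$. Raise an alarm if some interval is empty.
\If{this is the $B$-th alarm, or $V_{N,n}>5L(\sqrt{L\nu_{N,n}}+B)$ for some $N,n$}
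\State Stop all probes and \textbf{return}.
\ElsIf{an alarm was raised}
\State Stop all probes and start a new epoch.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Selecting the Objective}
\textbf{Algorithm \ref{alg:main}} tries the objectives in turn and doubles the budget once all of them have failed. It needs neither $s$ nor $\gamma$. Its parameter $b$ sets the amount of exploration in a stationary environment.

\begin{algorithm}[t]
\caption{Objective selection with an integer parameter $b\ge1$}
\label{alg:main}
\begin{algorithmic}[1]
\For{$B=b,2b,4b,\dots$}
\For{$j=1,\dots,D$}
\State Run Algorithm \ref{alg:run} for $(j,B)$ until it returns or the game ends.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem} (Regret Bound of Monitored UCB)
\label{thm:upper}
For all $s\le\gamma$ and every environment in $\cE(s,\gamma)$, Algorithm \ref{alg:main} satisfies
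\begin{equation}
R(T)\lesssim\sqrt{DKT(b+s)}+\min\Big\{\sqrt{\gamma T},\ \sqrt{KT}\Big(\frac{D\gamma^2}{b}\Big)^{1/6}+\gamma\sqrt K\Big\}.
\end{equation}
\end{theorem}

In particular, $b=1$ gives $\tilde O(\sqrt{T(DKs+\gamma)})$ without any tuning. In this bound, the number of arms multiplies only the segments of the easiest objective.

\section{Minimax Regret and the Price of Adaptation}
The lower bounds below already hold for two independent Bernoulli objectives, which is the reward model of \cite{balef}.

\begin{theorem} (Regret Lower Bounds)
\label{thm:lower}
There is an absolute constant $c>0$ such that the following statements hold for every policy, even one that knows $s$ and $\gamma$.
\begin{enumerate}
\item[(a)] If $Ks\le T$, then some environment in $\cE(s,\gamma)$ has
\begin{equation}
R(T)\ge c\Big(\sqrt{KsT}+\min\{\sqrt{\gamma T},\,\gamma^{1/4}\sqrt{KT}\}+\gamma\Big).
\label{eq:rate}
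\end{equation}
\item[(b)] Let $K\ge4$ and $b>0$. If $R(T)\le\sqrt{KTb}$ throughout $\cE(1,1)$, then some environment in $\cE(1,\gamma)$ has
\begin{equation}
R(T)\ge c\min\{\sqrt{\gamma T},\,(\gamma^2/b)^{1/6}\sqrt{KT}\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary} (Minimax Pareto Regret)
\label{cor:minimax}
Let $D$ be fixed and $Ks\le T$. Suppose that $\gamma\le\max\{K^2,T^{2/3}\}$, or that $K$ is fixed. Then the minimax regret over $\cE(s,\gamma)$ equals the right-hand side of \eqref{eq:rate} up to logarithmic factors.
\end{corollary}

Consequently, for $\gamma\le T^{2/3}$, the rate $\tilde O(\sqrt{KsT})$ of the easiest objective is attainable if and only if $\gamma\lesssim s\max\{K,s\}$. For $s=1$, there are three regimes in this range. The regret is $\sqrt{KT}$ for $\gamma\le K$, it is $\sqrt{\gamma T}$ for $K\le\gamma\le K^2$, and it is $\gamma^{1/4}\sqrt{KT}$ for $\gamma\ge K^2$. The last rate is the geometric mean of the rates of the easiest and the hardest objectives.

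\begin{corollary} (Price of Adaptation)
\label{cor:adapt}
Let $D$ be fixed, $K\ge4$, $Ks\le T$, $\gamma\le T^{2/3}$, and $1\le b\le\sqrt\gamma$. Among the policies with regret $\tilde O(\sqrt{KTb})$ throughout $\cE(1,1)$, the best worst-case regret over $\cE(s,\gamma)$ is, up to logarithmic factors,
\[
\sqrt{KsT}+\min\{\sqrt{\gamma T},\,(\gamma^2/b)^{1/6}\sqrt{KT}\}.
\]
\end{corollary}

For $b=1$, the exponent of $\gamma$ in the last term is $1/3$ rather than $1/4$. Hence, no single policy is minimax optimal for all $\gamma$, even up to logarithmic factors. This contrasts with the single-objective problem \cite{adswitch}.

\section{Numerical Example}
Consider a joint communication and sensing system as in \cite{balef}, with a data rate and a detection probability as objectives. Suppose that either the user or the radar target is static, but the transmitter does not know which. If the corresponding objective has constant means, then $s=1$. \textbf{Table \ref{tab}} evaluates the exponents of $T$ in the bounds for this case. It involves no simulation.

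\begin{table}[h]
\centering
\caption{Exponent of $T$ in the regret bound for $s=1$}
\label{tab}
\begin{tabular}{cccccc}
\toprule
$K$ & $\gamma$ & Fixed objective \cite{adswitch} & Algorithm \ref{alg:main}, $b=1$ & Minimax & Static objective known\\
\midrule
$4$ & $T^{1/3}$ & $2/3$ & $11/18$ & $7/12$ & $1/2$\\
$4$ & $T^{2/3}$ & $5/6$ & $13/18$ & $2/3$ & $1/2$\\
$T^{1/6}$ & $T^{1/3}$ & $3/4$ & $2/3$ & $2/3$ & $7/12$\\
$T^{1/3}$ & $T^{1/3}$ & $5/6$ & $2/3$ & $2/3$ & $2/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
We determined how much an unknown, rarely changing objective helps in a MoMAB problem. It can reduce the regret by a polynomial factor, but in general not to the rate of that objective. We also determined the cost of not knowing the number of changes. Apart from logarithmic factors, two gaps remain. Our bounds differ by a factor of at most $\sqrt D$ when $D$ grows, and by at most $\sqrt K$ when $K$ grows and $\gamma>\max\{K^2,T^{2/3}\}$.

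\appendix
\subsection{Definitions}
For the analysis, we extend the environment beyond round $T$ by repeating its last distributions. For the objective under consideration, $x_i^N(\tau)$ is the reward of arm $i$ in lane $N$ of slot $\tau$, whether observed or not. Its mean is $\theta_i^N(\tau)$, and $\bar\theta_i^N(J)$ is the average of these means over a block $J$. In this way, $Q$ is defined for every begun block, including one that is never completed.

For a block $C$ of length at least two, with halves $C'$ and $C''$, let
\[
d_i^N(C)=\tfrac12\big(\bar\theta_i^N(C')-\bar\theta_i^N(C'')\big).
\]
A set of consecutive slots \emph{contains} the breakpoint $t$ if it includes rounds $t$ and $t+1$. A slot is \emph{clean} if it contains no breakpoint of any objective.

The values $\ell_i(\tau)$, $u_i(\tau)$, and $m(\tau)$ refer to the start of slot $\tau$, when all intervals are non-empty. Within an epoch, $\ell_i$ is non-decreasing, while $u_i$ and $m$ are non-increasing. Moreover, $0\le\ell_i\le u_i\le m\le2$. The end of the game also ends the current epoch.

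\subsection{Two Inequalities}
\begin{lemma} (Mean of the Quadratic Statistic)
\label{lem:Q}
Let $n$ be even, and let $x_1,\dots,x_n\in[0,1]$ be independent. Suppose their means $\theta_1,\dots,\theta_n$ change $\beta$ times, and let $d=\E S/\sqrt n$. Then $-1/2\le Q\le4L$, and $\E Q\le0$ if $\beta=0$. In general,
\[
\E Q\ge\tfrac18\min\{nd^2,L\}-\beta/n-2ne^{-2L}.
\]
\end{lemma}
\begin{IEEEproof}
The range is immediate. Let $Q'\ge Q$ be the statistic with $S^2$ in place of $\min\{S^2,4L\}$. The variances of the $x_k$ cancel in $\E Q'$, so
\[
\E Q'=nd^2-\frac1n\sum_k(\theta_{2k-1}-\theta_{2k})^2\in[nd^2-\beta/n,\ nd^2].
\]
This proves the claim for $\beta=0$. Hoeffding's inequality gives $\Pp\{|S-\sqrt nd|\ge y\}\le2e^{-2y^2}$. If $nd^2\le L$, then $\Pp\{S^2>4L\}\le2e^{-2L}$. Since $S^2\le n$, we get $\E Q\ge\E Q'-2ne^{-2L}$. If $nd^2>L$, then $S^2\ge L/4$ with probability at least $1-2e^{-L/2}$. As $L\ge16$, we get $\E Q\ge L/5-1/2\ge L/8$.
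\end{IEEEproof}

\begin{lemma} (Likelihood Ratios under Adaptive Sampling)
\label{lem:LR}
Let $\Lambda_1=1,\Lambda_2,\dots,\Lambda_n$ be a bounded martingale for a filtration $(\mathcal F_t)$, and let $\xi_t\in\{0,1\}$ be $\mathcal F_t$-measurable. Suppose that $\E[(\Lambda_{t+1}-\Lambda_t)^2\mid\mathcal F_t]\le\chi\xi_t\Lambda_t^2$ and $n\chi\le1/4$. Then
\[
\sum_{t\le n}\E[\xi_t(\Lambda_t-1)^2]\le4(n-1)\chi\sum_{t\le n}\E\xi_t .
\]
\end{lemma}
\begin{IEEEproof}
Let $y$ be the left-hand side and $v=\sum_t\E\xi_t$. Martingale increments are orthogonal, so for every $t$,
\[
\E(\Lambda_t-1)^2\le\chi\sum_{t'\le n}\E[\xi_{t'}\Lambda_{t'}^2]\le2\chi(v+y).
\]
The term $t=1$ of $y$ vanishes. Hence, $y\le2(n-1)\chi(v+y)\le2(n-1)\chi v+y/2$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:upper}}
Let objective $j^*$ have fewer than $s$ breakpoints. Let $B^*$ be the smallest value among $b,2b,4b,\dots$ that is at least $s$, so $B^*\le2(b+s)$. We may assume $DKB^*\le T$, since otherwise $R(T)\le T$ proves the theorem.

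\textbf{Step 1: The budget does not exceed $B^*$.}
Let $\cW$ be the event that the following statements hold for all objectives, arms, lanes, lengths, and values of $k$.
\begin{enumerate}
\item[(i)] In every block of length $N$ that starts within the game, the average of the first $k$ rewards $x_i^N(\tau)$ is within $w_k$ of the average of their means.
\item[(ii)] For every slot $a$, the same holds for the first $k$ rewards collected from arm $i$ in lane $0$ from slot $a$ onward, if there are that many.
\item[(iii)] In the run for $(j^*,B^*)$, consider the begun blocks of length $n$ in lane $N$ that contain no breakpoint of $j^*$. The sum of $Q$ over the first $k$ of them, if there are that many, is at most $5L\sqrt{Lk}$.
\end{enumerate}
Whether a reward is collected, or a block is begun, is decided before its rewards are drawn. The blocks in (iii) are disjoint. By Lemma \ref{lem:Q}, their statistics have non-positive conditional means and a range shorter than $5L$. The Azuma--Hoeffding inequality therefore bounds each failure probability by $2e^{-2L}$. There are at most $4DKT^3$ statements, so $\Pp\{\cW^c\}\le T^{-2}$.

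Consider the run for $(j^*,B^*)$ on $\cW$. In an epoch that contains no breakpoint of $j^*$, every interval contains the true mean. Thus, the run has at most $s-1<B^*$ alarms. For each pair $(N,n)$, at most $s-1$ blocks contain a breakpoint of $j^*$. At any time, each epoch accounts for at most one block that is begun but not completed. Therefore,
\[
V_{N,n}\le5L\sqrt{L\nu_{N,n}}+4L(s-1)+B^*/2\le5L(\sqrt{L\nu_{N,n}}+B^*),
\]
and the run never returns. Budgets above $B^*$ thus contribute at most $1$ to the regret.

There are at most $M+1$ budgets $B\le B^*$, so it suffices to treat one of them. From now on, all sums over slots refer to the slots played with this budget. They form at most $D$ runs and at most $DB$ epochs. Put $\Gamma=\sqrt{DKBT}$. The choice of $H$ and the Cauchy--Schwarz inequality give
\begin{equation}
T/\sqrt H\le\sqrt2\,\Gamma,\qquad DKB\sqrt H\le\Gamma,\qquad\sum_e\sqrt{KT_e}\le\Gamma,
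\label{eq:Gamma}
\end{equation}
where $T_e$ is the number of slots in epoch $e$.

\textbf{Step 2: Decomposition.}
For the objective followed in slot $\tau$, let $\theta^*(\tau)=\max_i\theta_i^0(\tau)$. Define
\[
X=\sum_\tau(\theta^*(\tau)-m(\tau))^+,\qquad
Y_0=\sum_\tau(m(\tau)-x_g^0(\tau)),\qquad
Y_N=\sum_{\tau:\ \text{lane $N$ probes}}(m(\tau)-x_i^N(\tau)),
\]
where $g$ and $i$ are the greedy and the probed arm of slot $\tau$. By \eqref{eq:one}, a round of a clean slot costs at most $\theta^*(\tau)-\theta_i^N(\tau)$ if it belongs to a probe. Otherwise, it costs at most $\theta^*(\tau)-\theta_g^0(\tau)$, which is non-negative. In the fewer than $\gamma$ other slots, the same bounds hold after adding $2$. The arms of a slot are chosen before its rewards are drawn, so we may replace means by rewards in expectation. The regret of the budget is thus at most
\begin{equation}
(M+1)\big(2\gamma+2\E X+\E Y_0\big)+\sum_{1\le N\le H}\E Y_N .
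\label{eq:decomp}
\end{equation}

\textbf{Step 3: The terms $Y_0$ and $Y_N$.}
Fix an epoch $e$ with last slot $\tau_e$. When an arm is greedy for the $(k+1)$-th time, its interval has length at most $2w_k$, or at most $1$ if $k=0$. Since $m-\ell_g=2(u_g-\ell_g)$, an arm that is greedy $k\ge1$ times contributes at most $2+8\sqrt{Lk}$ to $\sum_\tau(m-\ell_g)$. Also, $\ell_g(\tau)\le\ell_g(\tau_e)\le m(\tau_e)$. Summing over the arms gives
\begin{equation}
\sum_{\tau\in e}(m(\tau)-m(\tau_e))\le\sum_{\tau\in e}(m(\tau)-\ell_g(\tau))\le10\sqrt{LKT_e}.
\label{eq:drift}
\end{equation}

Next, take either all $k$ lane-$0$ rewards of an arm $i$ in the epoch, or all $k$ rewards of one probe of $i$. Denote them by $x(\tau)$. If $k\ge2$, then just before the last of them, $\ell_i\le u_i\le\bar x+w_{k-1}$, where $\bar x$ averages the first $k-1$. As $\ell_i$ is non-decreasing, the sum over these $k$ slots satisfies
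\begin{equation}
\sum(\ell_i(\tau)-x(\tau))\le\sqrt{L(k-1)}+1\le2\sqrt{Lk}.
\label{eq:lowend}
\end{equation}
This also holds for $k=1$. By \eqref{eq:Gamma}, \eqref{eq:drift}, and \eqref{eq:lowend}, we have $Y_0\le12\sqrt L\,\Gamma$.

At the start of a probe, admissibility gives $u_i-\ell_i=U_i-u_i\le m-u_i\le6w_N$. Hence, $m-\ell_i\le12w_N$, and this persists during the probe. By \eqref{eq:lowend}, each probe adds at most $14\sqrt{LN}$ to $Y_N$. The expected number of probes in lane $N$ is at most $2p_NT/N$. Thus, $\E Y_N\le28T\sqrt{L/H}\lesssim\Gamma$.

\textbf{Step 4: Three causes of a large $X$.}
Fix a slot $\tau$ and a lane $1\le N\le H$. Let $J$ be the block of length $N$ that includes $\tau$, and let $a_N$ be its first slot. We call the pair $(\tau,N)$
\begin{itemize}
\item \emph{stale} if $a_N$ precedes the epoch of $\tau$, or $m(a_N)-m(\tau)>w_N$;
\item \emph{high} if it is not stale and some arm $i$, admissible for $N$ at $a_N$, has $\bar\theta_i^N(J)>u_i(a_N)+2w_N$;
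\item \emph{rough} if it is not stale and some arm $i$, admissible for $N$ at $a_N$, has $|\theta_i^N(\tau)-\bar\theta_i^N(J)|>w_N$.
\end{itemize}
The pair is \emph{flagged} if it is of one of these types. We claim that every clean slot satisfies
\begin{equation}
\theta^*(\tau)-m(\tau)\le4w_H+6\sum_{1\le N\le H}w_N\mathbf 1\{(\tau,N)\text{ is flagged}\}.
\label{eq:flag}
\end{equation}
Let arm $i$ attain $\theta^*(\tau)$. Say that $N$ \emph{passes} if $(\tau,N)$ is not flagged and $i$ is admissible for $N$ at $a_N$. In that case,
\begin{equation}
\theta^*(\tau)\le u_i(a_N)+3w_N\le m(\tau)+4w_N .
\label{eq:pass}
\end{equation}
If all lanes pass, we apply \eqref{eq:pass} with $N=H$. Otherwise, let $N$ be the smallest lane that fails. If $N=1$, then the pair is flagged, because every arm is admissible for $1$. Then \eqref{eq:flag} follows from $w_1\ge1$. If $N>1$ and the pair is flagged, we apply \eqref{eq:pass} to $N/2$ and use $4w_{N/2}\le6w_N$. In the remaining case, $i$ is not admissible for $N$ at $a_N$, and the slots $a_N\le a_{N/2}\le\tau$ lie in one epoch. Then
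\[
\theta^*(\tau)\le u_i(a_{N/2})+3\sqrt2\,w_N\le u_i(a_N)+5w_N<m(a_N)-w_N\le m(\tau).
\]
This proves \eqref{eq:flag}. The slots that are not clean add at most $\gamma$ to $X$, and $4Tw_H\lesssim\Gamma$. It remains to fix $N$ and bound the \emph{cost} of each type of flag, defined as $w_N$ times the expected number of slots with that flag.

\textbf{Step 5: Stale and high slots.}
The first $N$ slots of epoch $e$ contribute at most $w_N\min\{N,T_e\}\le\sqrt{LT_e}$. A later stale slot has $w_N<m(\tau-N)-m(\tau_e)$. By \eqref{eq:drift} and \eqref{eq:Gamma}, the stale slots cost at most $11\sqrt L\,\Gamma$.

Call a block $J$ of length $N$ \emph{high} if it starts under the current budget and, at its first slot $a$, some admissible arm has $\bar\theta_i^N(J)>u_i(a)+2w_N$. Here, the objective is the one followed at $a$. Every high slot lies in a high block. Whether $J$ is high is determined before the draws of slot $a$, and such an arm is then probed with probability at least $p_N/K$. If that happens on $\cW$, the current epoch ends within $J$. Indeed, a probe that reaches the end of $J$ has $\bar x-w_N>u_i(a)$, which empties the interval of $i$.

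Hence, there are at most $DB$ such probes on $\cW$, and at most $2DB$ in expectation. The expected number of high blocks is therefore at most $2DBK/p_N$. The high slots cost at most
\[
Nw_N\cdot2DBK/p_N=2DKB\sqrt{LH}\le2\sqrt L\,\Gamma .
\]

\textbf{Step 6: Rough slots.}
The block of a rough slot contains a breakpoint. So the rough slots cost at most
\begin{equation}
w_N\min\{T,\gamma N\}\le\sqrt{L\gamma T}.
\label{eq:sparse}
\end{equation}

We derive another bound from the second detector. The difference $\theta_i^N(\tau)-\bar\theta_i^N(J)$ is a signed sum of the $d_i^N(C)$ over the blocks $C$ with $\tau\in C\subseteq J$ and $|C|\ge2$. There are fewer than $M$ such blocks. For a rough slot, one of them therefore has $|d_i^N(C)|>w_N/M$.

Fix a length $n$ with $2\le n\le N$. Call $(C,i)$ a \emph{rough pair} if $C$ has length $n$ and lies in a block $J$ of length $N$ that starts under the current budget, arm $i$ is admissible for $N$ at the start of $J$, and $|d_i^N(C)|>w_N/M$ for the objective followed at that time. Let $Z$ be the number of rough pairs, and put $y=n/\sqrt N$. The block of a rough pair contains a breakpoint, so fewer than $\gamma$ distinct blocks occur. Since $nw_N=\sqrt L\,y$, the cost due to length $n$ is at most
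\begin{equation}
\sqrt L\,\min\{\gamma y,\ y\,\E Z\}.
\label{eq:cost}
\end{equation}

Let $\nu$ count the blocks of length $n$ begun in lane $N$ under the current budget, and let $\Sigma$ be the sum of their statistics $Q$. Each block is begun with probability at most $p_N$, so $\E\nu\le2p_NT/n$. At the end of a run, $V_{N,n}$ exceeds its threshold by at most $4L$. Besides, at most $DB$ begun blocks are not completed. Summing over the runs gives $\Sigma\le5L\sqrt{LD\nu}+13LDB$. By Jensen's inequality,
\begin{equation}
\E\Sigma\lesssim\sqrt{Dp_NT/n}+DB .
\label{eq:Sup}
\end{equation}

The rough pairs inside $J$ are determined before the draws for $J$. Hence, the expected number of rough pairs $(C,i)$ for which a probe of $i$ is started on the surrounding block $J$ equals $p_N\E Z/K$. Each epoch cuts short at most one probe of lane $N$. So all but at most $DBN/n$ of these pairs are begun. Each of them has $\min\{nd_i^N(C)^2,L\}\ge Ln/(M^2N)$. Moreover, the begun blocks contain at most $p_N\gamma$ breakpoints in expectation. Applying Lemma \ref{lem:Q} conditionally at the start of each begun block yields
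\begin{equation}
\E\Sigma\ge\frac{Ln}{8M^2N}\Big(\frac{p_N}{K}\E Z-\frac{DBN}{n}\Big)-\frac{p_N\gamma}{n}-1 .
\label{eq:Slow}
\end{equation}
We have $p_Nn/N=y/\sqrt H$ and $p_N/n=1/(y\sqrt H)$. Thus, \eqref{eq:Sup} and \eqref{eq:Slow} give
\[
y\,\E Z\lesssim\frac{A}{\sqrt y}+DKB\sqrt H+\frac{K\gamma}{y},\qquad A^2=K^2DT\sqrt H\le(KT)^{3/2}\sqrt{D/b}.
\]
For every $y>0$, we have $\min\{\gamma y,A/\sqrt y\}\le(\gamma A^2)^{1/3}$ and $\min\{\gamma y,K\gamma/y\}\le\gamma\sqrt K$. Summing \eqref{eq:cost} over $n$, the cost of the rough slots is
\begin{equation}
\lesssim\Gamma+\sqrt{KT}\,(D\gamma^2/b)^{1/6}+\gamma\sqrt K .
\label{eq:dense}
\end{equation}

Finally, we take the smaller of \eqref{eq:sparse} and \eqref{eq:dense}, sum over the lanes, and insert all bounds into \eqref{eq:decomp}. Since $\Gamma\le\sqrt{2DKT(b+s)}$ and $\gamma\le\min\{\sqrt{\gamma T},\gamma\sqrt K\}$, the theorem follows. \hfill$\blacksquare$

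\subsection{Proof of Theorem \ref{thm:lower}}
We use two independent Bernoulli objectives. For $D>2$, we copy the second reward into the remaining coordinates. This changes neither the information, the gaps, nor the class of the environment. All means lie in $[1/4,3/4]$, where
\begin{equation}
\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le6(p-q)^2 .
\label{eq:kl}
\end{equation}

Split the arms into groups $\cG_1$ and $\cG_2$ of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$. Each group has one \emph{leader}, and its other arms are \emph{followers}. The stationary \emph{base environment} has means $(1/2,1/2)+\epsilon\vec v$, where $\vec v$ is as follows.
\[
\begin{array}{c|cc}
&\text{leader}&\text{follower}\\\hline
\cG_1&(3,1)&(2,0)\\
\cG_2&(1,3)&(0,2)
\end{array}
\]
The leaders have Pareto gap $0$, and the followers have gap $\epsilon$.

\begin{lemma} (Hidden Fluctuations)
\label{lem:hide}
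Let $\gamma\le T_0\le T$, $n=\lceil T_0/\gamma\rceil$, and $\chi=96\epsilon^2$. Let $F_1\subseteq\cG_1$ and $F_2\subseteq\cG_2$ each have at least $K/5$ arms. Suppose that, in the base environment, a policy pulls $F_1\cup F_2$ at most $\kappa$ times in expectation. If
\begin{equation}
n\chi\le1/16\qquad\text{and}\qquad(n-1)\chi^2\kappa\le K^2/1600,
\label{eq:cond}
\end{equation}
then its regret is at least $\epsilon T_0/16$ in some environment of $\cE(1,\gamma)$.
\end{lemma}
\begin{IEEEproof}
Let $\Pp_0$ be the law of the first $T_0$ rounds in the base environment. Under $\Pp_0$, one group is pulled at least $T_0/2$ times in expectation. We assume it is $\cG_2$; otherwise, we exchange the roles of the groups and of the objectives. Put $k=|F_1|$.

Divide the first $T_0$ rounds into at most $\gamma$ segments of length at most $n$. Give each segment an independent label. The label is empty with probability $1/2$, and is otherwise uniform on $F_1\times\{+,-\}$. The label $(i,\pm)$ shifts the second mean of arm $i$ by $\pm4\epsilon$ during the segment. The means stay constant after round $T_0$. Every resulting environment belongs to $\cE(1,\gamma)$. Its means lie in $[1/4,3/4]$, since \eqref{eq:cond} implies $\epsilon<1/20$. Under a label $(i,+)$, arm $i$ has $\vec v\ge(2,4)$ coordinatewise, so every arm of $\cG_2$ has a gap of at least $\epsilon$. Let $\Pp_1$ be the law of the first $T_0$ rounds, averaged over the labels.

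Let $\Lambda_t^{i,\pm}$ be the likelihood ratio of label $(i,\pm)$ to the empty label, based on the observations of the current segment before round $t$. The labels are independent, so the posterior probability of $(i,\pm)$ is
\[
\frac{\Lambda_t^{i,\pm}/(4k)}{1/2+\sum_{i'\in F_1}(\Lambda_t^{i',+}+\Lambda_t^{i',-})/(4k)} .
\]
If $I_t\notin F_1$, the next observation has the same conditional law under $\Pp_0$ and $\Pp_1$. If $I_t=i\in F_1$, the two laws differ only in the mean of the second coordinate. The denominator above is at least $1/2$, so this difference is at most $4\epsilon|\Lambda_t^{i,+}-\Lambda_t^{i,-}|/(2k)$. The chain rule and \eqref{eq:kl} give
\[
\mathrm{KL}(\Pp_0\|\Pp_1)\le\frac{\chi}{2k^2}\sum_{i\in F_1}\sum_{\pm}\sum_{t\le T_0}\E_0\big[\mathbf 1\{I_t=i\}(\Lambda_t^{i,\pm}-1)^2\big].
\]
Within a segment, $\Lambda_t^{i,\pm}$ is a $\Pp_0$-martingale for the filtration that includes $I_t$ and the observations before $t$. A pull of $i$ multiplies it by a factor with mean $1$ and variance at most $6(4\epsilon)^2=\chi$. We apply Lemma \ref{lem:LR} in each segment, with $\xi_t=\mathbf 1\{I_t=i\}$, and obtain
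\[
\mathrm{KL}(\Pp_0\|\Pp_1)\le4(n-1)\chi^2\kappa/k^2\le1/16 .
\]

Now fix $t\le T_0$ and condition on the label of its segment being $(i,+)$. This leaves the law of the earlier segments unchanged. The divergence from $\Pp_0$ to the conditional law of the history up to $I_t$ is thus at most $1/16+n\chi\le1/8$. By Pinsker's inequality, the conditional probability of $I_t\in\cG_2$ is at least $\Pp_0\{I_t\in\cG_2\}-1/4$. The labels with a plus sign have total probability $1/4$. Hence, the regret averaged over the labels is at least
\[
\frac\epsilon4\sum_{t\le T_0}\Big(\Pp_0\{I_t\in\cG_2\}-\frac14\Big)\ge\frac{\epsilon T_0}{16}.
\]
Some choice of labels attains this average.
\end{IEEEproof}

Below, $c'>0$ is a sufficiently small absolute constant. For $T_0=T$, we use $n\le2T/\gamma$.

\textbf{Part (a).}
Take $F_1=\cG_1$, $F_2=\cG_2$, and $\kappa=T$. Condition \eqref{eq:cond} holds for
\[
T_0=T,\qquad\epsilon=c'\min\{\sqrt{\gamma/T},\ \gamma^{1/4}\sqrt{K/T}\},
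\]
which gives the second term of \eqref{eq:rate}. It also holds for $T_0=\gamma$ and $\epsilon=1/40$, because then $n=1$. This gives the third term.

For the first term, we follow the standard argument of \cite{exp3}. Use $s$ segments of length $n=\lfloor T/s\rfloor\ge K$, and keep the means constant afterwards. In each segment, an independent uniformly drawn arm has both means equal to $1/2+\epsilon$, where $\epsilon=\sqrt{K/n}/10$. All other means are $1/2$. These environments belong to $\cE(s,\gamma)$.

Condition on the history before a segment. Let $n_i$ be the expected number of pulls of arm $i$ in that segment if all means were $1/2$. By \eqref{eq:kl} and Pinsker's inequality, the expected number of pulls of the better arm is at most
\[
\frac1K\sum_i\Big(n_i+n\sqrt{6\epsilon^2n_i}\Big)\le\frac nK+n\epsilon\sqrt{\frac{6n}K}\le\frac{3n}4 .
\]
The average regret is thus at least $s\epsilon n/4\ge\sqrt{KsT}/60$. The largest of the three terms is at least a third of their sum, which proves (a).

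\textbf{Part (b).}
Let $F_1$ and $F_2$ be the sets of followers. For $K\ge4$, each has at least $\lfloor K/2\rfloor-1\ge K/5$ arms. Each pull of a follower costs $\epsilon$ in the base environment, so we may take $\kappa=\sqrt{KTb}/\epsilon$. Condition \eqref{eq:cond} then holds for
\[
T_0=T,\qquad\epsilon=c'\min\{\sqrt{\gamma/T},\ (\gamma^2/b)^{1/6}\sqrt{K/T}\},
\]
and Lemma \ref{lem:hide} proves (b). \hfill$\blacksquare$

\subsection{Proofs of the Corollaries}
The lower bounds follow from Theorem \ref{thm:lower} and $\cE(1,\gamma)\subseteq\cE(s,\gamma)$. For the upper bounds, note that $\gamma\le T^{2/3}$ implies $\gamma\sqrt K\le\gamma^{1/4}\sqrt{KT}$.

For Corollary \ref{cor:minimax}, suppose first that $\gamma\le K^2$. Then the minimum in \eqref{eq:rate} is $\sqrt{\gamma T}$, and Theorem \ref{thm:upper} with $b=1$ suffices. Otherwise, $b=\lceil\sqrt\gamma\rceil$ gives $R(T)\lesssim\sqrt{KsT}+\gamma^{1/4}\sqrt{KT}+\gamma\sqrt K$. This matches \eqref{eq:rate} if $\gamma\le T^{2/3}$ or $K$ is fixed.

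For Corollary \ref{cor:adapt}, run Algorithm \ref{alg:main} with parameter $1$ if the minimum is $\sqrt{\gamma T}$, and with parameter $\lceil b\rceil$ otherwise. In both cases, Theorem \ref{thm:upper} bounds the stationary regret by $\tilde O(\sqrt{KTb})$. It also gives the stated bound over $\cE(s,\gamma)$, because $b\le\sqrt\gamma$ implies $\sqrt b\le\gamma^{1/4}\le(\gamma^2/b)^{1/6}$. \hfill$\blacksquare$

\end{document}
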